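# Private Online Prediction from Experts: How Much Must the Adversary See?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under differential privacy, prediction from experts is easy against oblivious adversaries and hard against adaptive ones. The adversary behind the hardness sees which expert is played in every round. We ask what happens when it sees less, for example only the loss that the algorithm incurred. We let the adversary observe the played expert through an arbitrary channel. For every channel we determine the optimal regret up to logarithmic factors, when the number of experts exceeds the horizon $T$. The answer depends on one explicit parameter $\kappa\in[1,T+1]$, the *tracing number* of the channel. The optimal regret is $\sqrt T+\kappa/\varepsilon$ for pure privacy and $\sqrt T+\sqrt\kappa/\varepsilon$ for approximate privacy, both capped at $T$. The algorithm need not know the channel. For an adversary that sees only whether the algorithm won or lost each round, the rates are $\sqrt T/\varepsilon$ and $\sqrt T+T^{1/4}/\varepsilon$.

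## 1 Introduction

In differentially private online prediction from experts (DP-OPE), an algorithm plays an expert $x_t\in[d]$ in each of $T$ rounds and then receives a loss function $\ell_t:[d]\to[0,1]$. The played sequence must reveal little about any single loss function. Performance after $t$ rounds is measured by

$$\mathrm{Reg}_t=\sum_{s\le t}\ell_s(x_s)-\min_{x\in[d]}\sum_{s\le t}\ell_s(x).$$

Asi, Feldman, Koren and Talwar [AFKT23] showed that under privacy it matters a great deal whether the losses can react to the algorithm. For large $d$, both extremes are now understood. Ignoring logarithmic factors, the optimal regret against oblivious adversaries is

$$\sqrt T+1/\varepsilon,$$

even for pure DP [AFK+26]. Against adaptive adversaries it is

$$T\ \text{ for pure DP},\qquad \min\{T,\sqrt T/\varepsilon\}\ \text{ for approximate DP}$$

[JT14, AFKT23, LY26].

The adaptive lower bounds use an adversary that penalizes every expert the algorithm has played, so it must know which experts these are. Many reactive environments know less. A competitor sees a trader's profit but not the model behind it, and a spammer sees whether a message got through but not which filter examined it. The oblivious upper bound does not apply to such adversaries, and neither do the adaptive lower bounds. In particular, these results do not say whether pure DP allows sublinear regret against an adversary that sees only the algorithm's wins and losses.

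### 1.1 Our contributions

In each round we let the adversary attach a label to every expert and observe the label of the played expert through a channel $W$. If the label is the loss, the adversary observes the algorithm's loss, possibly with noise. Privacy is still required against all adaptive adversaries.

Our bounds depend on $W$ only through its *tracing number* $\kappa$ (Definition 3). Roughly, $\kappa$ is the size of the largest set of equally played experts that the adversary can identify in $T$ rounds.

**One algorithm for all channels (Section 3):** Without knowing $W$, we obtain regret

$$\tilde O\Big(\sqrt T+\frac{\kappa}{\varepsilon}\Big)\ \text{ for pure DP},\qquad \tilde O\Big(\sqrt T+\frac{\sqrt\kappa}{\varepsilon}\Big)\ \text{ for approximate DP}.$$

**Matching lower bounds (Section 4):** For every channel, both rates (capped at $T$) are optimal up to logarithmic factors whenever $d\ge\kappa$. This includes all $d>T$. The lower bounds also hold when the labels are required to be the losses.

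**Rates for specific adversaries (Section 5):** Table 1 lists several cases. For its middle rows, earlier work gives only the upper bounds of the last row and the lower bounds of the first. We also show that $\tilde\Theta(\kappa)$ is the number of distinct experts that a non-private algorithm needs for near-optimal regret.

| The adversary sees | $\kappa$ | Pure DP | Approximate DP |
|---|---|---|---|
| nothing [AFK+26] | $1$ | $\sqrt T+1/\varepsilon$ | $\sqrt T+1/\varepsilon$ |
| the loss plus $\mathcal N(0,\sigma^2)$, $1\le\sigma\le\sqrt T$ | $\sqrt T/\sigma$ | $\sqrt T+\sqrt T/(\sigma\varepsilon)$ | $\sqrt T+T^{1/4}/(\sqrt\sigma\varepsilon)$ |
| the loss, in $\{0,1\}$ | $\sqrt T$ | $\sqrt T/\varepsilon$ | $\sqrt T+T^{1/4}/\varepsilon$ |
| the loss, with $2\le m\le T$ values | $\sqrt{mT}$ | $\sqrt{mT}/\varepsilon$ | $\sqrt T+(mT)^{1/4}/\varepsilon$ |
| the expert, with probability $s\ge1/T$ | $sT$ | $\sqrt T+sT/\varepsilon$ | $\sqrt T+\sqrt{sT}/\varepsilon$ |
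| the expert [JT14, AFKT23, LY26] | $T$ | $T$ | $\sqrt T/\varepsilon$ |

*Table 1: Optimal regret for $d>T$, up to logarithmic factors and capped at $T$.*

We have not optimized the logarithmic factors, which are large in the upper bound. For $d\ll\kappa$ our bounds remain valid but need not match.

### 1.2 Related work

We use the privacy definition of [AFKT23]. Their oblivious rates were improved in [AKLT24] and settled by Asi, Feldman, Kale, Koren, Singhal and Talwar [AFK+26], whose algorithm follows only polylogarithmically many experts. That guarantee is stated in expectation, and our reduction needs an exponential moment. We therefore prove a version with tails (Proposition 2). Its proof uses their idea of placing a hedged bet on an expert that crosses a random threshold.

Protecting an oblivious algorithm by running many copies is familiar from robust streaming [HKM+20]. Our analysis uses the leave-one-out KL stability of Feldman and Steinke [FS18]. Technically, the closest work is that of Blanc [Bla23] on adaptive data analysis. He shows that about $\sqrt{mT}$ samples withstand $T$ adaptive $m$-valued queries, each evaluated on a random sample point. For noiseless channels our information bound is his, up to a logarithm. We extend it to every channel, in a form that the lower bound matches.

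Our lower bound combines two tracing arguments. The first identifies frequently played experts, as a fingerprinting code identifies colluders [BS98, Tar08, SU15]. In that literature, following a random copy is called the interleaving attack [HM12]. The second is the fingerprinting argument for private selection [BUV18, BU17, SU17]. Penalizing identified experts comes from [AFKT23]. Placing the sensitive data in a random subset of rounds parallels the subsampling argument of Li and Ye [LY26].

## 2 Problem setting and preliminaries

Throughout, $T,d\ge2$, $0<\varepsilon\le1$ and $J=\lceil\log_2(2dT)\rceil$. Tildes hide powers of $J$ and, for approximate DP, of $\log(1/\delta)$. We write $\mathrm{Reg}^*=\max_{0\le t\le T}\mathrm{Reg}_t\ge0$. Regret grows by at most $1$ per round. If the rounds are split into intervals, the regret is at most the sum of the regrets on the intervals.

**Definition 1 (privacy [AFKT23]).** An adaptive adversary consists of data $z_1,\dots,z_T$ and a rule that forms $\ell_t$ from $z_t$ and $x_{1:t-1}$. An algorithm is $(\varepsilon,\delta)$-DP if, for every rule and every two data sequences differing in one entry, the two laws $P,P'$ of $x_{1:T}$ satisfy $P(O)\le e^\varepsilon P'(O)+\delta$ for all events $O$. The case $\delta=0$ is called $\varepsilon$-DP, or pure DP.

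Along a fixed output sequence, the two executions see loss sequences that differ in one round. For pure DP it therefore suffices to compare fixed loss sequences.

A *channel* $W$ assigns to each label $a\in\mathcal L$ a distribution $W_a$ on signals. We identify $W_a$ with its density under a common reference measure. Integrals are sums when signals are discrete, and $0/0=0$.

**Definition 2 ($W$-adversary).** In round $t$, a $W$-adversary chooses $\ell_t$ and a labeling $\phi_t:[d]\to\mathcal L$, using only its own coins and the past signals $y_{1:t-1}$. The algorithm simultaneously chooses $x_t$. The algorithm then receives $\ell_t$, and the adversary receives $y_t\sim W_{\phi_t(x_t)}$. When $\{0,1\}\subseteq\mathcal L\subseteq[0,1]$, we call the adversary *loss-observing* if $\phi_t=\ell_t$ in every round.

**Definition 3 (tracing number).** For a finitely supported distribution $p$ on $\mathcal L$, let $q=\sum_ap(a)W_a$. Define

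$$\Gamma_W(k)=\sup_p\sum_ap(a)\int\frac{(W_a-q)^2}{q+W_a/k},\qquad \kappa_W(T)=\min\{k\in\{1,2,\dots\}:T\,\Gamma_W(k)\le k^2\}.$$

We write $\kappa=\kappa_W(T)$. An expert played with probability $1/k$ shifts the distribution of the signal. Up to constants, $\Gamma_W(k)/k^2$ is the average size of this shift in squared Hellinger distance, under the best random labeling.

The ratio $\Gamma_W(k)/k$ is nonincreasing, so $T\Gamma_W(k)\le k^2$ for all $k\ge\kappa$. Since $(W_a-q)/(q+W_a/k)\in[-1,k]$, we have $\Gamma_W(k)\le k+1$, and hence $\kappa\le T+1$.

We use the AboveThreshold mechanism and two concentration bounds, stated in Appendix E.

## 3 Private algorithms against partially informed adversaries

We first give a reduction from $W$-adversaries to oblivious ones (Section 3.1). We then make it private and remove the need to know $W$ (Section 3.2).

### 3.1 Hiding among copies

The reduction runs $k$ copies of an oblivious algorithm and follows a random one in each round. Deleting one copy changes the law of the signals only slightly, so the losses are nearly independent of the coins of a typical copy.

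> **Algorithm 1: $\mathrm{Mix}_k(\mathcal B)$**
>
> 1. Start $k\ge2$ copies of $\mathcal B$ with independent coins.
> 2. In round $t$, collect their proposals $x_t^1,\dots,x_t^k$ and play the proposal of a uniformly random copy.
> 3. Pass $\ell_t$ to all copies.

**Theorem 1.** Suppose $\mathcal B$ satisfies $\mathbb E\exp(\mathrm{Reg}^*/R)\le2$ on every fixed loss sequence. Then against every $W$-adversary, $\mathrm{Mix}_k(\mathcal B)$ satisfies

$$\mathbb E\,\mathrm{Reg}^*\le\sqrt T+16JR\Big(1+\frac{T\,\Gamma_W(k)}{k^2}\Big).$$

The proof is in Appendix A.1. We apply the theorem to the following algorithm, constructed in Appendix A.2.

**Proposition 2.** Let $R(\varepsilon)=C_0J^{13}(\sqrt T+1/\varepsilon)$, where $C_0$ is a large absolute constant. There is an $\varepsilon$-DP algorithm $\mathcal B_\varepsilon$ with $\mathbb E\exp(\mathrm{Reg}^*/R(\varepsilon))\le2$ on every fixed loss sequence.

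### 3.2 Adapting to an unknown channel

If $W$ were known, we would split the privacy budget among about $\kappa$ copies. Instead, we privately monitor the regret and double $k$ when it becomes too large. Set

$$\varepsilon_k=\frac{\varepsilon}{k+1}\ \text{ for pure DP},\qquad \varepsilon_k=\frac{\varepsilon}{\sqrt{8(k+1)\ln(1/\delta)}}\ \text{ for approximate DP}.$$

> **Algorithm 2: Private mixing with doubling**
>
> For $k=2,4,8,\dots$, until round $T$ ends, run the following phase.
>
> 1. Start a fresh instance of $\mathrm{Mix}_k(\mathcal B_{\varepsilon_k})$ and play its choices.
> 2. After each round, pass the regret of the current phase to an instance of AboveThreshold with privacy parameter $\varepsilon_k$ and threshold $\theta_k=140JR(\varepsilon_k)$.
> 3. End the phase when AboveThreshold fires.

**Theorem 3.** The pure version of Algorithm 2 is $\varepsilon$-DP. For $0<\delta\le1/e$, the approximate version is $(\varepsilon,\delta)$-DP. For every channel $W$ and every $W$-adversary, their expected regrets are, respectively,

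$$O\Big(J^{15}\Big(\sqrt T+\frac{\kappa}{\varepsilon}\Big)\Big)\qquad\text{and}\qquad O\Big(J^{15}\Big(\sqrt T+\frac{\sqrt{\kappa\ln(1/\delta)}}{\varepsilon}\Big)\Big).$$

The proof is in Appendix B.

## 4 Lower bounds

The quantity that bounds the leakage in Theorem 1 also yields an attack on every algorithm.

**Theorem 4.** Let $W$ be any channel and let $\bar\kappa=\min\{d,\kappa/J\}$. For every $\varepsilon$-DP algorithm there is a $W$-adversary with

$$\mathbb E\,\mathrm{Reg}_T=\Omega\big(\min\{T,\ \sqrt T+\bar\kappa/\varepsilon\}\big).$$

For every $(\varepsilon,\delta)$-DP algorithm with $\delta\le1/(8T)$ there is a $W$-adversary with

$$\mathbb E\,\mathrm{Reg}_T=\Omega\big(\min\{T,\ \sqrt T+\sqrt{\bar\kappa}/\varepsilon\}\big).$$

The constants are absolute. If $\{0,1\}\subseteq\mathcal L\subseteq[0,1]$, both adversaries can be taken to be loss-observing.

*Proof sketch.* The adversary randomly interleaves probe, penalty and data rounds. In probe rounds it draws fresh random labels and correlates them with the signal. This estimates how often each expert has been played, whatever the algorithm's schedule, and exposes any expert played $\tilde O(T/\kappa)$ times. In penalty rounds the exposed experts have loss $1$. In data rounds the loss is a private record that favors some experts over others.

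The algorithm cannot predict the type of a round. It must therefore spread its plays over about $\bar\kappa$ experts that the private records favor. Finding them takes $\Omega(\bar\kappa/\varepsilon)$ records under pure DP and $\Omega(\sqrt{\bar\kappa}/\varepsilon)$ under approximate DP. The adversary supplies slightly fewer, and the algorithm pays constant regret per record. The full proof is in Appendix C. ∎

Any algorithm has regret at most $T$, so Theorems 3 and 4 give the characterization.

**Corollary 5.** For every channel with $\kappa\le d$, the minimax regret against $W$-adversaries is $\tilde\Theta(\min\{T,\sqrt T+\kappa/\varepsilon\})$ under $\varepsilon$-DP. Under $(\varepsilon,\delta)$-DP with $0<\delta\le1/(8T)$, it is $\tilde\Theta(\min\{T,\sqrt T+\sqrt\kappa/\varepsilon\})$.

## 5 Implications

Proofs for this section are in Appendix D.

### 5.1 Specific channels

**Proposition 6.**

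1. The noiseless channel on $m\ge2$ labels has $\kappa=\Theta(\min\{T,\sqrt{mT}\})$.
2. If $d>T$ and the played expert is revealed with probability $s$, and nothing otherwise, then $\kappa=\Theta(1+sT)$.
3. For $\mathcal L=[0,1]$ and $W_a=\mathcal N(a,\sigma^2)$, we have $\kappa=\Theta(\min\{T,\sqrt{T/\sigma}\})$ if $\sigma\le1$, and $\kappa=\Theta(1+\sqrt T/\sigma)$ if $\sigma\ge1$.
4. Every fixed channel with finitely many signals and two distinct distributions $W_a$ has $\kappa=\Theta(\sqrt T)$, with constants depending on $W$.

Together with Corollary 5, this gives Table 1. By item 4, the win/loss rates hold for every fixed nontrivial finite channel.

Shannon capacity does not determine the regret. The win/loss channel carries one bit per round, as does the channel of item 2 with $s=1/\log_2d$. At constant $\varepsilon$, the first allows pure-DP regret $\tilde O(\sqrt T)$, while the second forces $\tilde\Omega(T)$.

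### 5.2 The number of distinct experts

In [AFK+26] it is shown that polylogarithmically many distinct experts suffice against oblivious adversaries, while adaptive ones can force $\Omega(T)$. The tracing number gives the answer for every channel in between.

**Corollary 7.** Let $\kappa\le d$ and let $T$ exceed an absolute constant. There is an algorithm that, against every $W$-adversary, has expected regret $\tilde O(\sqrt T)$ and plays $\tilde O(\kappa)$ distinct experts in expectation. Conversely, there is a $W$-adversary against which every algorithm with expected regret at most $T/12$ plays $\Omega(\kappa/J)$ distinct experts in expectation.

Thus, up to logarithmic factors, pure privacy costs $1/\varepsilon$ for each expert that the adversary forces the algorithm to use.

## A Proofs for Section 3.1

### A.1 Proof of Theorem 1

Write $\mathrm{Hel}^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We use the standard inequality (see [BM98])

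$$f\le Vg\quad\Longrightarrow\quad \mathrm{KL}(f\|g)\le(2+\ln V)\,\mathrm{Hel}^2(f,g).\tag{1}$$

It follows by integrating $u\ln u-u+1\le(2+\max\{0,\ln u\})(\sqrt u-1)^2$ against $g$, with $u=f/g$.

Fix the adversary's coins, so that $\ell_t$ and $\phi_t$ are functions of $y_{1:t-1}$. Let $\omega_i$ be the coins of copy $i$. Then $x_t^i$ is a function of $\omega_i$ and $y_{1:t-1}$. Let $P$ be the law of $(\omega_{1:k},y_{1:T})$. Given $\omega_{1:k}$ and $y_{1:t-1}$, the signal $y_t$ has density

$$q=\frac1k\sum_iw_i,\qquad w_i=W_{\phi_t(x_t^i)}.$$

Define $Q_i$ in the same way as $P$, except that $y_t$ has density

$$\tilde q_i=\Big(1-\frac1T\Big)q_{-i}+\frac1T\bar w,\qquad q_{-i}=\frac1{k-1}\sum_{j\ne i}w_j,\qquad \bar w=\frac1d\sum_{x}W_{\phi_t(x)}.$$

This density does not involve $\omega_i$. Under $Q_i$, therefore, $\omega_i$ has its usual law and is independent of the signals, and hence of the losses.

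**Bounding the divergence.** We have $q-q_{-i}=(w_i-q)/(k-1)$ and $2q\ge q+w_i/k$. Hence

$$\mathrm{Hel}^2(q,q_{-i})\le\int\frac{(q-q_{-i})^2}{q}\le\frac2{(k-1)^2}\int\frac{(w_i-q)^2}{q+w_i/k}.$$

Apply Definition 3 with $p$ the empirical distribution of the labels $\phi_t(x_t^i)$. The average of the right side over $i$ is then at most $8\Gamma_W(k)/k^2$.

By convexity, $\mathrm{Hel}^2(q,\tilde q_i)\le\mathrm{Hel}^2(q,q_{-i})+2/T$. Also $q\le d\bar w\le dT\tilde q_i$ and $2+\ln(dT)\le2J$. So (1) and the chain rule give

$$\frac1k\sum_i\mathrm{KL}(P\|Q_i)\le2J\Big(2+\frac{8T\,\Gamma_W(k)}{k^2}\Big).\tag{2}$$

**Bounding the regret.** Let $F_i$ be the value of $\mathrm{Reg}^*$ for the proposals of copy $i$. By independence, $\mathbb E_{Q_i}e^{F_i/R}\le2$. The Donsker–Varadhan inequality gives

$$\mathbb E_PF_i\le R\big(\mathrm{KL}(P\|Q_i)+\ln2\big).\tag{3}$$

The regret of $\mathrm{Mix}_k$ at time $t$ is the average regret of the copies plus

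$$\sum_{s\le t}\Big(\ell_s(x_s)-\frac1k\sum_i\ell_s(x_s^i)\Big).$$

This is a martingale whose increments have variance at most $1/4$. By Doob's $L^2$ inequality, its expected maximum is at most $\sqrt T$. Averaging (3) over $i$ and applying (2) proves the theorem. ∎

### A.2 Proof of Proposition 2

All inputs in this subsection are fixed in advance. For $g_1,\dots,g_T\in[-1,1]$, write $S_t=\sum_{s\le t}g_s$. Neighboring sequences differ in one entry, and shorter sequences are padded with zeros.

The first lemma reweights the binary tree mechanism [DNPR10, CSS11]. The weights are chosen so that any input that amplifies the noise also yields a gain that offsets it.

**Lemma 8.** Let $\nu=C_1J^3(\sqrt T+1/\varepsilon)$ for a large absolute constant $C_1$. There is an $\varepsilon$-DP mechanism that outputs numbers $\hat S_{t-1}$ and $v_t$ before reading $g_t$. With probability at least $1-1/(4T^2)$, for all $t$,

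$$|\hat S_{t-1}-S_{t-1}|\le\nu,\qquad |v_t|\le J\Big(2\max_{s<t}|S_s|+\nu\Big),\qquad \sum_{s\le t}v_sg_s\ge\frac{S_t^2}2-\nu^2.$$

*Proof.* Say that a dyadic subinterval of $[2^J]$ has level $j$ if its length is $2^j$. Write $g(I)=\sum_{s\in I}g_s$. Each $I$ of level at least $1$ has a left half $I_-$ and a right half $I_+$. When $I_-$ ends, release $g(I_-)+Z_I$, with independent $Z_I\sim\mathrm{Lap}(2J/\varepsilon)$. Each input enters at most $J$ releases, so this is $\varepsilon$-DP.

Let $v_t^{(j)}$ be the sum of the releases over all $I$ of level at most $j$ with $t\in I_+$. Without noise, this is the sum of the inputs that precede $t$ in its level-$j$ interval. Output $\hat S_{t-1}=v_t^{(J)}$ and $v_t=\sum_{j=1}^Jv_t^{(j)}$.

We will consider $T(J+1)$ fixed linear forms $\sum_Ia_IZ_I$. By Fact 13, with the stated probability each has absolute value at most $E\|a\|_2$, where $E=O(J^2/\varepsilon)$. In particular, the noise in each $v_t^{(j)}$ is at most $E\sqrt J\le\nu$. This gives the first two claims.

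For the third, fix $t$ and set $g_s=0$ for $s>t$. Let $V_j$ be the sum of $g(I)^2$ over the intervals of level $j$, and let $V=\sum_{j=0}^{J-1}V_j$. With $c_I=J+1-\mathrm{level}(I)$,

$$\sum_{s\le t}v_sg_s=\sum_Ic_Ig(I_-)g(I_+)+\sum_Ic_IZ_Ig(I_+).$$

Since $2g(I_-)g(I_+)=g(I)^2-g(I_-)^2-g(I_+)^2$, the first sum equals

$$\frac12\sum_{j=1}^J(J+1-j)(V_j-V_{j-1})=\frac12\big(S_t^2+V-(J+1)V_0\big).$$

The second sum is at least $-EJ\sqrt V\ge-V/2-E^2J^2/2$. As $V_0\le T$, the total is at least $S_t^2/2-\nu^2$. ∎

The next lemma solves the problem with two experts.

**Lemma 9.** Let $H=1020J\nu$. There is a $2\varepsilon$-DP mechanism that outputs $\hat S_{t-1}$ and $u_t\in[0,1]$ before reading $g_t$. With probability at least $1-1/(2T)$, for all $t$,

$$|\hat S_{t-1}-S_{t-1}|\le H,\qquad \sum_{s\le t}u_sg_s\ge\max\{0,S_t\}-H.$$

*Proof.* Set $h=12\nu$, $\lambda=1/(120Jh)$ and $\Phi(S)=\lambda^{-1}\ln(1+e^{\lambda S})$. For an integer $m$, let $a_m=\Phi'(mh)$ and $c_m=a_m(1-a_m)$.

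One global instance of Lemma 8 supplies $\hat S$. Start with $m=0$. At the beginning of round $t$, if $|\hat S_{t-1}-mh|\ge h$, move $m$ one step toward $\hat S_{t-1}/h$ and begin a new epoch. Each epoch runs a fresh instance of Lemma 8 on its own inputs, and that instance supplies $v_t$. Output

$$u_t=a_m+c_m\,\mathrm{clip}_{[-1,1]}\big(v_t/(3Jh)\big)\in[0,1].$$

Given the global releases, the epochs are fixed disjoint intervals. The mechanism is therefore $2\varepsilon$-DP. There are at most $T+1$ instances, so all of them satisfy Lemma 8 with probability at least $1-1/(2T)$. Assume that they do.

By induction, an epoch at level $m$ starts with $|S-mh|\le2\nu$. Each of its rounds starts with $|S-mh|\le h+\nu$ and ends with $|S-mh|\le h+2\nu$. A completed epoch ends at distance at least $h-\nu$ from $mh$, on the side to which $m$ moves. It therefore ends within $2\nu$ of the new value of $mh$, which continues the induction.

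Thus every partial sum $D$ within an epoch has $|D|\le16\nu$, so $|v_t|\le3Jh$ and no clipping occurs. The gain $\sum u_sg_s$ in the epoch so far is at least

$$a_mD+\frac{c_m}{3Jh}\Big(\frac{D^2}2-\nu^2\Big).$$

The function $\ln\Phi''$ is $\lambda$-Lipschitz and $\Phi''(mh)=\lambda c_m$. Hence $|\Phi'-a_m|\le4\lambda hc_m$ within distance $2h$ of $mh$. The increase of $\Phi(S)$ in the epoch so far is therefore at most

$$a_mD+8\lambda h^2c_m=a_mD+\frac{c_mh}{15J}.$$

A completed epoch has $|D|\ge9\nu$, so $D^2/2-\nu^2\ge h^2/5$ and its gain is at least the increase of $\Phi$. The current epoch falls short by at most $h$. The total gain is thus at least

$$\Phi(S_t)-\Phi(0)-h\ge\max\{0,S_t\}-85Jh,$$

and $85Jh=H$. ∎

We now improve an arbitrary baseline by one hedged bet. For a sequence of distributions $b_t$ on $[d]$, define regret using the losses $\langle b_t,\ell_t\rangle$.

**Lemma 10.** Let $\rho=1/(320J^4)$. There is an online procedure that receives distributions $b_t$ and outputs distributions $b_t'$, and is $3\varepsilon$-DP in the losses for every fixed $b_{1:T}$. If $\Theta$ and $\Theta'$ are the values of $\mathrm{Reg}^*$ for $b$ and $b'$, then

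$$\mathbb E\,\Theta'\le(1-\rho)\Theta+3H.$$

*Proof.* Let $r_t(x)=\sum_{s\le t}(\langle b_s,\ell_s\rangle-\ell_s(x))$. Draw independently and uniformly

$$\Delta\in\{2,4,\dots,2^J\},\qquad j\in\{0,\dots,J-1\},\qquad \pi\in\{2^{-1},\dots,2^{-J}\}.$$

Put each expert into a set $U$ independently with probability $\pi$. The procedure has three steps.

1. Output $b_t$. After each round, pass $r_t(x)$ for every $x\in U$ to AboveThreshold, with parameter $\varepsilon$ and threshold $(4j+1)\Delta$.
2. If it fires on expert $x$ after round $t_0$, run Lemma 9 on $g_t=\langle b_t,\ell_t\rangle-\ell_t(x)$ for $t>t_0$. Output $(1-u_t)b_t+u_te_x$, where $e_x$ is the point mass at $x$.
3. From the first round that begins with $\hat S\ge\Delta$, output $b_t$ for all remaining rounds.

Privacy follows by composition. With probability at least $1-1/T$, the guarantee of Lemma 9 holds and the error of AboveThreshold is at most $H$. The complementary event adds at most $1$ to $\mathbb E\,\Theta'$, since $\Theta'\le T$. On the good event, $b'$ never trails $b$ by more than $H$, so $\Theta'\le\Theta+H$. This proves the lemma when $\Theta<40JH$, because then $\rho\Theta\le H$.

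Suppose $\Theta\ge40JH$. One possible $\Delta$ satisfies $\Theta/(10J)<\Delta\le\Theta/(5J)$, and this value exceeds $4H$. For it, let $\tau$ be the first time at which $\max_xr_t(x)\ge4J\Delta$, and set

$$X_i=\Big\{x:\max_{0\le t\le\tau}r_t(x)\ge4i\Delta\Big\}.$$

We have $|X_0|=d<2^J$ and $X_J\ne\emptyset$, so some $j<J$ has $|X_{j+1}|\ge|X_j|/2$. Some possible $\pi$ has $1/4<\pi|X_j|\le1/2$.

Call the draw *lucky* if it selects these three values and $U\cap X_j$ consists of a single expert $x$, which lies in $X_{j+1}$. This has probability

$$J^{-3}\,|X_{j+1}|\,\pi(1-\pi)^{|X_j|-1}\ge\frac1{16J^3}.$$

Consider a lucky draw on the good event. No expert outside $X_j$ can fire by time $\tau$. The expert $x$ reaches $(4j+4)\Delta$ at some time $t_1\le\tau$. So $x$ fires at a time $t_0<t_1$, with

$$r_{t_0}(x)\le(4j+1)\Delta+H+1\le(4j+2)\Delta.$$

The inputs $g_t$ for $t_0<t<t_1$ sum to at least $2\Delta-1$, so step 3 begins by round $t_1$. When it begins, $b'$ is ahead of $b$ by at least $\Delta-2H\ge\Delta/2$.

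Consequently the regret of $b'$ is at most $\Theta-\Delta/2$ from time $\tau$ on. Before $\tau$ it is at most $4J\Delta+H\le\Theta-\Delta/2$. Hence $\Theta'\le\Theta-\Theta/(20J)$ on a lucky draw and the good event. Taking expectations gives $\mathbb E\,\Theta'\le(1-\rho)\Theta+H+1$. ∎

*Proof of Proposition 2.* Start from the baseline that always plays expert $1$. Apply Lemma 10 successively $M=\lceil\rho^{-1}\ln T\rceil$ times, with independent coins and parameter $\varepsilon/(6M)$. Play a sample from the final distribution in each round.

By composition, this algorithm is $\varepsilon/2$-DP. Iterating Lemma 10, and bounding the sampling error by Doob's inequality, gives

$$\mathbb E\,\mathrm{Reg}^*\le B:=1+3H/\rho+\sqrt T=O\big(J^{13}(\sqrt T+1/\varepsilon)\big).$$

To obtain exponential tails, we run it in segments. Let $\bar A=32J/\varepsilon$ and $\theta=16(B+\bar A)$. Each segment uses a fresh instance of the algorithm. It ends when a fresh AboveThreshold, with parameter $\varepsilon/2$ and threshold $\theta$, fires on the regret of the segment. This defines $\mathcal B_\varepsilon$.

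The probability of a transcript of plays and restarts factors over the segments. Changing one loss affects one factor, by at most $e^{\varepsilon/2}\cdot e^{\varepsilon/2}$. So $\mathcal B_\varepsilon$ is $\varepsilon$-DP.

Let $A$ be the error of a segment's AboveThreshold. By Fact 12, $\mathbb Ee^{A/\bar A}\le2$. Every prefix of the segment has regret at most $\theta+1+A$. By Markov's inequality, the segment fires with probability at most $(B+\bar A)/\theta=1/16$, wherever it starts.

Put $R=4(\theta+1+\bar A)$ and $Y=e^{(\theta+1+A)/R}$. By Jensen's inequality, $\mathbb EY^2\le e^{1/2}\le16/9$. We claim that the product of the variables $Y$ over all segments has expectation at most $2$. This follows by backward induction on the starting round, since Cauchy–Schwarz gives

$$\mathbb EY+2\,\mathbb E[Y\mathbf 1_{\text{fires}}]\le\frac43+2\cdot\frac43\cdot\frac14=2.$$

The product is at least $e^{\mathrm{Reg}^*/R}$, and $R\le R(\varepsilon)$ when $C_0$ is large. ∎

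We record two further properties for later use. Each segment plays at most $M+1$ distinct experts. Since $R\le8\theta$, the number of segments $n_{\rm seg}$ satisfies

$$\mathbb E\,e^{n_{\rm seg}/8}\le2.\tag{4}$$

## B Proofs for Section 3.2

### B.1 Proof of Theorem 3

**Privacy.** The argument is an instance of concurrent composition [VW21], and we give it directly. Fix an adaptive adversary and two data sequences that differ in round $t_0$. Enlarge the transcript to include, one at a time, all proposals, sampled indices and answers of AboveThreshold. Let $P$ and $P'$ be its two laws.

The transcript before round $t_0$ has the same law under both, and it determines the phase $k$ that contains $t_0$. Condition on it. Along any transcript, the two loss sequences differ only at $t_0$. The likelihood ratio of any prefix is therefore a product $\Lambda=\prod_{i=1}^{k+1}\Lambda_i$, with one factor for each copy in phase $k$ and one for its AboveThreshold.

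Each factor compares the probabilities that an $\varepsilon_k$-DP component gives to its own outputs on two neighboring inputs. It thus lies in $[e^{-\varepsilon_k},e^{\varepsilon_k}]$. This proves the pure case.

For the approximate case, let $\alpha=1+2\ln(1/\delta)/\varepsilon$. Let $f$ be the affine function that agrees with $u^\alpha$ at $u=e^{\pm\varepsilon_k}$. Then $u^\alpha\le f(u)$ between these points, and

$$f(1)=\frac{\cosh((\alpha-\frac12)\varepsilon_k)}{\cosh(\varepsilon_k/2)}\le e^{\alpha(\alpha-1)\varepsilon_k^2/2},$$

because $\tanh u\le u$ for $u\ge0$. Each step of the transcript changes at most one factor $\Lambda_i$, and preserves its conditional mean under $P'$. So $\prod_if(\Lambda_i)$ is a $P'$-martingale, and $\mathbb E_{P'}\Lambda^\alpha\le f(1)^{k+1}$.

Our choice of $\varepsilon_k$ gives $\alpha(k+1)\varepsilon_k^2/2\le\varepsilon/2$. Hence

$$P(\Lambda>e^\varepsilon)\le e^{-(\alpha-1)\varepsilon}\,\mathbb E_{P'}\Lambda^\alpha\le e^{-(\alpha-1)\varepsilon/2}=\delta,$$

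which implies $(\varepsilon,\delta)$-DP.

**Regret.** Condition on the history at the start of phase $k$, and let $A$ be the error of its AboveThreshold. By Fact 12, $\mathbb EA\le R(\varepsilon_k)$. The regret of the phase is at most $\theta_k+1+A$, so its conditional expectation is at most $2\theta_k$.

Suppose $k\ge\kappa$. Consider the execution in which this phase is never ended, which agrees with the real one until AboveThreshold fires. Given the history, the adversary is a $W$-adversary for the remaining rounds. Theorem 1 and Proposition 2 then give $\mathbb E\,\mathrm{Reg}^*\le33JR(\varepsilon_k)$ for the phase. Firing requires $\mathrm{Reg}^*+A\ge\theta_k$, which has probability at most $1/4$ by Markov's inequality.

Let $k_0\le2\kappa$ be the first value of $k$ that is at least $\kappa$. Since $\theta_k\le\theta_{2k}\le2\theta_k$, the expected total regret is at most

$$2\theta_{k_0}\log_2k_0+\sum_{i\ge1}4^{-i}\,2^{i+1}\theta_{k_0}=O\big(J^2R(\varepsilon_{k_0})\big).$$

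Substituting $\varepsilon_{k_0}$ gives both bounds. ∎

## C Proofs for Section 4

### C.1 Two oblivious bounds

Independent uniform losses in $\{0,1\}$ force expected regret $\Omega(\sqrt T)$.

Next, let $n=\min\{T,\lfloor1/(2\varepsilon)\rfloor\}$. For $i\in\{1,2\}$, consider the sequence in which expert $i$ has loss $0$ and all others have loss $1$ for $n$ rounds, after which all losses are $0$. The two output laws are within total variation distance $n(\varepsilon+\delta)\le5/8$. The two expected regrets therefore sum to at least $3n/8$.

Together these give $\Omega(\min\{T,\sqrt T+1/\varepsilon\})$, which proves Theorem 4 when $\bar\kappa=O(1)$. We may thus assume $\kappa\ge2$. Put

$$k=\kappa-1,\qquad L=\big\lceil\max\{512JT/k,\ 64T/d\}\big\rceil.$$

Since $\kappa/2\le k\le T$, we have $T/L=\Omega(\bar\kappa)$. So we may also assume $L\le T$, which implies $d\ge64$.

### C.2 The adversary

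Because $k<\kappa$, there is a distribution $p$ whose value $\gamma$ in the definition of $\Gamma_W(k)$ satisfies $T\gamma\ge k^2$. With $q=\sum_ap(a)W_a$, define the score

$$g(a,y)=\frac{W_a(y)-q(y)}{q(y)+W_a(y)/k}\in[-1,k].$$

Write $\mathbb E_0$ for expectation over independent $a\sim p$ and $y\sim q$. Write $\mathbb E_1$ for expectation over $a\sim p$ and $y\sim W_a$. The denominator of $g$ is at least $q$ and at least $W_a/k$, so

$$\mathbb E_1g-\mathbb E_0g=\gamma,\qquad \mathbb E_0g^2\le\gamma,\qquad \mathbb E_1g^2\le k\gamma.\tag{5}$$

Let $\alpha\in[0,1/3]$ be a parameter. The adversary draws $\mu$ uniformly from $[0,1]^d$ and independently assigns each round a type.

- **Probe** (probability $1/3$). Draw the labels $\phi_t(x)\sim p$ independently. Set $\ell_t=\phi_t$ in the loss-observing case and $\ell_t=0$ otherwise.
- **Penalty** (probability $1/3$). Flagged experts have loss $1$ and all others have loss $0$.
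- **Data** (probability $\alpha$). Set $\ell_t=z_t$, whose coordinates $z_t(x)\sim\mathrm{Ber}(\mu_x)$ are independent.
- **Idle** (otherwise). Set $\ell_t=0$.

Signals outside probe rounds are ignored. An expert becomes permanently *flagged* after the first round $t$ in which

$$\hat N_t(x):=\frac3\gamma\sum_{\text{probe rounds }s\le t}\big(g(\phi_s(x),y_s)-\mathbb E_0g\big)\ \ge\ \frac L2.$$

Let $N_t(x)$ be the number of times $x$ is played in the first $t$ rounds.

**Lemma 11.** For any algorithm, the following holds with probability at least $1-1/T$. Every expert played $L$ times is flagged by the end of the round of its $L$-th play, and at most $d/16$ experts are ever flagged.

*Proof.* Fix $x$ and let $u=T/k\le L$. The type and the probe labels of round $s$ are independent of $x_s$ and the past. In a probe round, the pair $(\phi_s(x),y_s)$ has the law of $\mathbb E_1$ if $x_s=x$, and that of $\mathbb E_0$ otherwise. By (5), $\hat N_t(x)-N_t(x)$ is a martingale. Stop it after the $L$-th play of $x$.

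Since $\gamma\le k+1$, its increments are bounded by $3(k+1)/\gamma+1\le8k/\gamma\le8u$. By (5), the conditional variance of an increment is at most $3/\gamma$ if $x_s\ne x$. If $x_s=x$ it is at most $12k/\gamma$, because $\mathbb E_1(g-\mathbb E_0g)^2\le2k\gamma+2\gamma$. The conditional variances thus sum to at most

$$\frac{3T+12kL}{\gamma}\le3u^2+12uL\le15uL.$$

By Fact 14, the martingale reaches absolute value $L/4$ with probability at most $2e^{-L/(512u)}\le1/(dT)$.

Suppose this happens for no expert. Then $N_t(x)=L$ implies that $x$ has been flagged. Moreover, every flagged expert was played at least $L/4$ times, so there are at most $4T/L\le d/16$ of them. ∎

### C.3 Proof of Theorem 4

Define the capped play frequencies $w_x=\min\{N_T(x),L\}/T$. With $\sigma=\sqrt{L/T}$, we always have $\|w\|_1\le1$ and $\|w\|_2\le\sigma$. Let

$$\beta=\mathbb E\langle w,\mathbf 1-2\mu\rangle,$$

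which measures how strongly $w$ prefers experts with small $\mu_x$.

**Regret in terms of $\beta$.** In probe rounds, subtract the mean probe loss from every coordinate. This leaves the regret unchanged and makes the algorithm's expected probe loss zero. Its expected loss in data rounds is

$$\alpha\,\mathbb E\sum_t\mu_{x_t}\ge\alpha T\,\mathbb E\langle w,\mu\rangle=\frac{\alpha T}2\big(\mathbb E\|w\|_1-\beta\big).$$

Exactly $T(1-\|w\|_1)$ plays come after the $L$-th play of the same expert. By Lemma 11, the expected loss in penalty rounds is at least $\frac13\big(T(1-\mathbb E\|w\|_1)-1\big)$.

Now consider the best expert. The total loss of an expert $x$ that is never flagged is $\alpha T\mu_x+\xi_x$, where $\xi_x$ is the fluctuation of its probe and data losses. For every $x$ we have $\mathbb E|\xi_x|\le\sqrt T$.

Let $G$ be the set of the $\lceil d/8\rceil$ experts with the smallest $\mu_x$. Then $\mathbb E\max_{x\in G}\mu_x=\lceil d/8\rceil/(d+1)\le1/4$. On the event of Lemma 11, at least $d/16$ members of $G$ are never flagged. Averaging over them, the best total loss is at most

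$$\alpha T\max_{x\in G}\mu_x+\frac{16}d\sum_{x\in[d]}|\xi_x|.$$

Including the failure event, its expectation is at most $\alpha T/4+16\sqrt T+1$. Therefore

$$\mathbb E\,\mathrm{Reg}_T\ge\frac{\alpha T}2\big(\mathbb E\|w\|_1-\beta\big)+\frac T3\big(1-\mathbb E\|w\|_1\big)-\frac{\alpha T}4-18\sqrt T.\tag{6}$$

If $\beta\le1/4$, then since $\alpha/2\le1/3$, the right side is at least $\alpha T/8-18\sqrt T$.

**Privacy bounds $\beta$.** Draw in advance the round types, the probe labels, and a signal $y_{t,x}\sim W_{\phi_t(x)}$ for each probe round and each expert. Condition on these draws, and let $n$ be the number of data rounds. The flags are now functions of the past plays alone, so the adversary has the form in Definition 1. Hence $w$ is a differentially private function of the $n$ records $z_t$. Given the records, it is independent of $\mu$.

*Pure DP.* By group privacy, the joint law of $(\mu,w)$ is at most $e^{\varepsilon n}$ times the product of its marginals. By Jensen's inequality and Hoeffding's lemma, for every $\lambda>0$,

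$$\lambda\,\mathbb E\langle w,\mathbf 1-2\mu\rangle\le\ln\mathbb E\,e^{\lambda\langle w,\mathbf 1-2\mu\rangle}\le\varepsilon n+\lambda^2\sigma^2/2.$$

Optimize $\lambda$ and remove the conditioning, using $\mathbb En=\alpha T$. This gives $\beta\le\sigma\sqrt{2\varepsilon\alpha T}$. So $\beta\le1/4$ when

$$\alpha T=\min\{T/3,\ 1/(32\varepsilon\sigma^2)\}.$$

*Approximate DP.* Under the uniform prior, $\mathbb E[\mu_x\mid z]=(1+\sum_tz_t(x))/(n+2)$, where the sum is over data rounds. Rearranging and taking the inner product with $w$ gives

$$\mathbb E\langle w,\mathbf 1-2\mu\rangle=\sum_t\mathbb E\langle w,\mu-z_t\rangle.$$

Fix $t$, and let $w'$ be the output when $z_t$ is replaced by a fresh record with the same $\mu$. Put $X=\langle w,\mu-z_t\rangle$ and $X'=\langle w',\mu-z_t\rangle$, both in $[-1,1]$. Given $\mu$, the vector $w'$ is independent of $z_t$. So $\mathbb EX'=0$ and $\mathbb E|X'|\le\sigma/2$.

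For the positive and negative parts, privacy gives $\mathbb EX_+\le e^\varepsilon\mathbb EX'_++\delta$ and $\mathbb EX_-\ge e^{-\varepsilon}\mathbb EX'_--\delta$. Thus

$$\mathbb EX\le\sinh(\varepsilon)\,\mathbb E|X'|+2\delta\le\varepsilon\sigma+2\delta.$$

It follows that $\beta\le\alpha T(\varepsilon\sigma+2\delta)$. As $\delta\le1/(8T)$, we get $\beta\le1/4$ when

$$\alpha T=\min\{T/3,\ 1/(8\varepsilon\sigma)\}.$$

**Conclusion.** In both cases the worst-case regret is at least $\alpha T/8-18\sqrt T$. By Section C.1 it is also $\Omega(\sqrt T)$, so it is $\Omega(\sqrt T+\alpha T)$. Substituting $1/\sigma^2=T/L=\Omega(\bar\kappa)$ proves the theorem. ∎

## D Proofs for Section 5

### D.1 Proof of Proposition 6

Dropping $W_a/k$ from the denominator gives

$$\Gamma_W(k)\le\sup_p\sum_ap(a)\,\chi^2(W_a\|q)\le\int\sup_aW_a-1.\tag{7}$$

For any set $B$ of signals, Cauchy–Schwarz gives

$$\int\frac{(W_a-q)^2}{q+W_a/k}\ge\frac{(W_a(B)-q(B))^2}{q(B)+1/k}.\tag{8}$$

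In each case we determine the order of $\Gamma_W(k)$. The claim then follows from Definition 3.

1. By (7) and $\Gamma_W(k)\le k+1$, we have $\Gamma_W(k)=O(\min\{m,k\})$. Taking $p$ uniform and $B=\{a\}$ in (8) gives $\Gamma_W(k)\ge\min\{m,k\}/8$.

2. Erasing the signal with probability $1-s$ multiplies $\Gamma_W$ by exactly $s$. By item 1, $\Gamma_W(k)=\Theta(sk)$ for $k\le T+1\le d$.

3. Here (7) gives $\Gamma_W(k)\le1/(\sigma\sqrt{2\pi})$. For $\sigma\ge1$, convexity of $\chi^2$ also gives $\Gamma_W(k)\le e^{1/\sigma^2}-1\le2/\sigma^2$.

   For $\sigma\ge1/2$, take $p$ uniform on $\{0,1\}$ and $B=(1/2,\infty)$ in (8). This gives $\Gamma_W(k)=\Omega(1/\sigma^2)$.

   For $\sigma<1/2$, take $p$ uniform on $m=\lfloor1/(2\sigma)\rfloor+1\ge2$ points spaced $2\sigma$ apart, and let $B_a=(a-\sigma,a+\sigma)$. Then $W_a(B_a)\ge0.68$. Also $q(B_a)\le1/m$, because $W_b(B_a)=W_a(B_b)$ and the sets $B_b$ are disjoint. So (8) gives $\Gamma_W(k)=\Omega(\min\{1/\sigma,k\})$.

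   Thus $\Gamma_W(k)=\Theta(\min\{1/\sigma,k\})$ for $\sigma\le1$, and $\Gamma_W(k)=\Theta(1/\sigma^2)$ for $\sigma\ge1$.

4. We have $0<\Gamma_W(1)\le\Gamma_W(k)$. By (7), $\Gamma_W(k)$ is less than the number of signals. ∎

### D.2 Proof of Corollary 7

Run $\mathrm{Mix}_k(\mathcal B_1)$ with $k=\max\{2,\kappa\}$. Its regret is $\tilde O(\sqrt T)$ by Theorem 1. By (4), inequality (3) also holds with $F_i$ the number of segments of copy $i$ and $R=8$. Together with (2), this bounds the expected total number of segments by $O(kJ)$. Each segment plays $\tilde O(1)$ distinct experts.

For the converse, we may assume $\kappa\ge2$ and $L\le T$ as in Section C.1, since otherwise $\kappa/J=O(1)$. Use the adversary of Section C.2 with $\alpha=0$. Inequality (6) did not use privacy. For large $T$, it shows that expected regret at most $T/12$ forces $\mathbb E\|w\|_1\ge1/2$. Each distinct expert contributes at most $L/T$ to $\|w\|_1$. The expected number of distinct experts is therefore at least $T/(2L)=\Omega(\kappa/J)$. ∎

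## E Standard tools

**Fact 12 (AboveThreshold [DR14, Section 3.6]).** Given a threshold $\theta$ and at most $n$ queries $f_i$ of sensitivity $2$, draw $\zeta\sim\mathrm{Lap}(4/\varepsilon)$ and $\zeta_1,\dots,\zeta_n\sim\mathrm{Lap}(8/\varepsilon)$ independently. Fire and halt at the first $i$ with $f_i+\zeta_i\ge\theta+\zeta$. This mechanism is $\varepsilon$-DP.

We call $A=|\zeta|+\max_i|\zeta_i|$ its *error*. A query that fires has $f_i\ge\theta-A$, and one that does not has $f_i\le\theta+A$. Bounding the maximum by a sum gives $\mathbb Ee^{\varepsilon A/16}\le3n$. Hence $A\le16\ln(3n/\eta)/\varepsilon$ with probability at least $1-\eta$. By Jensen's inequality, $\mathbb Ee^{A/\bar A}\le2$ whenever $\bar A\ge16\log_2(3n)/\varepsilon$.

**Fact 13.** If $Z_i\sim\mathrm{Lap}(b)$ are independent, then $|\sum_ia_iZ_i|\le2b\|a\|_2\ln(4/\eta)$ with probability at least $1-\eta$.

*Proof.* We have $\mathbb Ee^{\lambda Z_i}\le e^{2b^2\lambda^2}$ for $|\lambda|\le1/(2b)$. Apply Markov's inequality to $\exp\big(\pm\sum_ia_iZ_i/(2b\|a\|_2)\big)$. ∎

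**Fact 14 (Freedman [Fre75]).** Let $M_t$ be a martingale with $M_0=0$. Suppose its increments are bounded by $b$ in absolute value and their conditional variances sum to at most $v$. Then for all $a>0$,

$$\Pr\Big[\max_t|M_t|\ge a\Big]\le2\exp\Big(-\frac{a^2}{2v+2ab/3}\Big).$$
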